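# Ties of the Hamiltonian and nucleation of ellipsoids for strong minima in the optimal control of semi-linear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal control of a semi-linear elliptic equation in dimension $n\ge2$, with bounds on the control. The known characterization of strong minima with quadratic growth requires the Hamiltonian to have a single minimizer at every point of the domain. We ask what happens when a second minimizer ties with the nominal control on an exceptional set, possibly one point. We find a pointwise necessary condition which follows neither from Pontryagin's principle nor from the usual second order conditions. It involves an explicit function of the Hessian of the gap between the two values of the Hamiltonian. For a continuous control, two nondegenerate wells, interior ties and a $C^2$ gap, the strict form of this condition and a second order condition on an enlarged cone characterize strong minima with quadratic growth in the $H^1$-norm of the state. The key is a geometric inequality: for $n\ge 3$, among densities between $0$ and $1$ with given second moments, an ellipsoid has the largest Newtonian energy. Finally, for $n\geq 3$, we perturb the cost so as to break an isolated nondegenerate tie that satisfies these conditions. Almost optimal controls then switch on a small set which is asymptotically an ellipsoid, either solid or filled with a fine mixture in an explicit proportion.

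**Keywords.** Optimal control of PDE, strong minima, Pontryagin's principle, second order optimality conditions, Newtonian energy, ellipsoids, nucleation.

**MSC.** 35J61, 49K20, 31B15, 49Q10.

## 1 Introduction

A strong minimum of a control problem is optimal among all controls whose states are uniformly close to the nominal one. For semi-linear elliptic equations, Bayen, Bonnans and Silva [1] characterized the strong minima at which the cost grows quadratically in the $L^2$-norm of the control. Their conditions are the coercivity of the second variation on the critical cone and a global quadratic growth of the Hamiltonian. Parabolic equations are treated in [2, 5].

The second condition forces the Hamiltonian to have a unique minimizer at *every* point, and the control to be continuous [1, definition 4.9 and lemma 4.10]. Since the cost does not see null sets, it is natural to ask whether exceptions can be allowed. Suppose that a second branch of controls $\hat u$ ties with the nominal control $\bar u$ on a small set $Z$. Can $\bar u$ still be a strong minimum? If the tie is then broken in favour of $\hat u$, what replaces $\bar u$?

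We show that even one point matters, and we compute the threshold. Let $g\ge0$ be the gap between the values of the Hamiltonian $H$ at $\hat u$ and $\bar u$. Let $\kappa$ be the product of the corresponding jumps of $H_y$ and of the nonlinearity in the state equation. If both controls are continuous at an interior tie $x_0$, and $g$ is $C^2$ near $x_0$, then strong minimality requires (theorem 4.1)

$$\kappa(x_0)\le\Lambda\big(D^2g(x_0)\big),\qquad \Lambda(G):=\inf_{X\succ0}\ \frac{\operatorname{tr}(GX)}{2\int_0^\infty\det(I+sX^{-1})^{-1/2}\,\mathrm ds},\tag{1.1}$$

with $\Lambda:=0$ if $n=2$. One has $\Lambda(I)=n(n-2)/4$, and $\Lambda(G)>0$ exactly when $G$ has rank at least three.

Our main result, theorem 4.4, is proved under the two-well assumption **(H2)** below, which allows $Z$ to be any compact subset of the domain. It states that the cost grows quadratically in the $H^1$-norm of the state, in the strong sense, if and only if (1.1) is strict on $Z$ and a quadratic form is positive. This form acts on the usual critical directions and on the nonnegative measures of finite energy carried by $Z$. Theorem 4.8 answers the second question for $n\ge3$, at an isolated tie where $G=D^2g(x_0)$ is positive definite and the second order condition holds. When the cost is perturbed by an amount $t$ that favours $\hat u$ and leaves $\bar u$ stationary, three regimes occur.

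- If $\kappa(x_0)<-\frac12\operatorname{tr}G$, almost optimal controls chatter in an ellipsoid of size $\sqrt t$, where $\hat u$ occupies the volume fraction $\operatorname{tr}G/(2|\kappa(x_0)|)$.
- If $-\frac12\operatorname{tr}G\le\kappa(x_0)<\Lambda(G)$, they switch to $\hat u$ on an asymptotically solid ellipsoid of size $\sqrt t$.
- If $\kappa(x_0)>\Lambda(G)$, then $\bar u$ is not a strong minimum even for $t=0$.

Several earlier works allow the Hamiltonian to have more than one minimizer. Measures appear as critical directions for bang-bang and related problems in [6, 7, 19]. The explicit no-gap conditions of [7, 19] concern transversal switchings, whereas here $\nabla g$ vanishes on all of $Z$. Second order necessary conditions for singular controls are given in [16]. Critical points of switching functions are studied, with a view to free boundary regularity, in [11, 17]; the points where no change of phase occurs are explicitly left aside in [11]. To our knowledge, none of these works contains condition (1.1), its converse, or the nucleation result.

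As in [1, 3], the proofs rest on a decomposition of the variation of the cost. The remainder $o(\|u-\bar u\|_2^2)$ of [1] is too large here: a switch on a ball of radius $r$ around a tie has squared norm of order $r^n$, while the Hamiltonian only charges $O(r^{n+2})$ for it. We therefore expand the cost in $H^{-1}$ and record concentration by a defect measure, in the spirit of [12, 15]. The concentrated part is controlled by the inequality for the Newtonian energy in theorem 2.3, which we have not found in the literature.

Section 2 contains the assumptions and the geometric inequality. The expansions and the decomposition result are in section 3, and the optimality conditions and the nucleation theorem in section 4. Technical proofs are collected in the appendix.

## 2 Problem statement and preliminary results

### 2.1 The control problem and its ties

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded open set with $C^{1,1}$ boundary. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, and $|B|$ and $\mathbf 1_B$ for the measure and the indicator function of a set $B$. Given $a\le b$ in $C(\overline\Omega)$, let $\mathcal K(x):=[a(x),b(x)]$ and let $\mathcal K$ be the set of measurable selections of $\mathcal K(\cdot)$. The problem is

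$$\min_{u\in\mathcal K}J(u):=\int_\Omega\ell(x,y_u,u)\,\mathrm dx,\qquad -\Delta y_u+\varphi(x,y_u,u)=0\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega.\tag{$\mathcal{CP}$}$$

Throughout the article we make the assumptions of [1]:

**(H1)** The functions $\varphi,\ell$ are continuous on $\overline\Omega\times\mathbb R^2$ and $C^2$ in $(y,u)$. Uniformly in $x$, their first and second derivatives in $(y,u)$ are bounded at $(0,0)$ and locally Lipschitz in $(y,u)$. Moreover $\varphi_y\ge0$ for $|u|\le\max\{\|a\|_\infty,\|b\|_\infty\}$.

These derivatives are then jointly continuous, being locally uniform limits of difference quotients. Fix $\bar u\in\mathcal K$, with state $\bar y$, and write $\delta u:=u-\bar u$ and $\delta y:=y_u-\bar y$. By [1, proposition 2.4 and lemma 3.1], the states are well defined, continuous and uniformly bounded, and $\|\delta y\|_\infty=O(\|\delta u\|_s)$ for $n/2<s<\infty$. Since $\mathcal K$ is bounded,

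$$\|\delta u\|_1\to0\quad\Longrightarrow\quad\|\delta y\|_\infty+\|\delta u\|_s\to0\quad\text{for all }s<\infty.\tag{2.1}$$

The Hamiltonian is $H:=\ell-p\varphi$. The adjoint state $\bar p\in H^1_0(\Omega)\cap C(\overline\Omega)$ solves $-\Delta\bar p=H_y(x,\bar y,\bar p,\bar u)$. We write $\varphi_y(x)$, $H_u(x)$, etc., for values at $(x,\bar y(x),\bar p(x),\bar u(x))$. For $\psi=\varphi,H,H_y$ we set

$$\delta\psi(x,v):=\psi(x,\bar y(x),\bar p(x),v)-\psi(x),\qquad W(u):=\int_\Omega\delta H(x,u(x))\,\mathrm dx.$$

Let $V:=H_0^1(\Omega)$, with the *energy norm* $\|z\|_V^2:=\int_\Omega(|\nabla z|^2+\varphi_y(x)z^2)\,\mathrm dx$. Let $\|\cdot\|_*$ be the dual norm on $V^*=H^{-1}(\Omega)$, and let $S:V^*\to V$ be the inverse of $\mathcal A:=-\Delta+\varphi_y(x)$. Thus $\|\mu\|_*^2=\langle\mu,S\mu\rangle$. A nonnegative $\mu\in V^*$ is a Radon measure. Since $z$ and $|z|$ have the same energy norm, it satisfies

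$$\|\chi\mu\|_*\le\sup|\chi|\;\|\mu\|_*\quad\text{for every bounded Borel function }\chi.\tag{2.2}$$

**Definition 2.1.** Consider, for some $\varepsilon>0$, the inequality

$$J(u)\ge J(\bar u)+\alpha\|y_u-\bar y\|_V^2.\tag{2.3}$$

It holds in the *strong sense* if it holds for all $u\in\mathcal K$ with $\|\delta y\|_\infty\le\varepsilon$, and in the *$L^1$-weak sense* if it holds for all $u\in\mathcal K$ with $\|\delta u\|_1\le\varepsilon$. For $\alpha=0$ we call $\bar u$ a strong (respectively $L^1$-weak) *local solution*. For $\alpha>0$ we speak of *quadratic growth in the energy norm*.

By (2.1), the strong sense implies the $L^1$-weak sense. Given a second control $\hat u\in\mathcal K$, define

$$g(x):=\delta H(x,\hat u(x)),\quad f(x):=\delta\varphi(x,\hat u(x)),\quad h(x):=\delta H_y(x,\hat u(x)),\quad\kappa:=fh.\tag{2.4}$$

The following *two-well assumption* will be invoked explicitly when needed.

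**(H2)** The controls $\bar u,\hat u$ are continuous on $\overline\Omega$, and there are an open set $\omega\subseteq\Omega$ and $c>0$ such that:

(i) For all $x\in\overline\Omega$ and $v\in\mathcal K(x)$, either $\delta H(x,v)\ge c|v-\bar u(x)|^2$, or $x\in\omega$ and $\delta H(x,v)\ge g(x)+c|v-\hat u(x)|^2$.

(ii) $g\ge0$ on $\overline\omega$, the *tie set* $Z:=\{x\in\overline\omega\mid g(x)=0\}$ is contained in $\omega$, and $g$ is $C^2$ near $Z$.

(iii) $f\ne0$ on $Z$.

**Remark 2.2.** Under **(H2)** Pontryagin's principle $\delta H\ge0$ holds. The Hamiltonian has two minimizers on $Z$ and one elsewhere. The case $\omega=\emptyset$ is the global quadratic growth property of [1]. If $Z\neq\emptyset$, quadratic growth in $\|\delta u\|_2$ cannot hold in the strong sense, by [1, theorem 4.23]. This is why we measure growth on the state.

For $v$ near $\bar u(x)$ the first alternative in (i) holds. Denoting by $T_x$ the tangent cone to $\mathcal K(x)$ at $\bar u(x)$, we deduce that

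$$H_u(x)v\ge0\ \text{ for }v\in T_x,\qquad H_{uu}(x)\ge2c\ \text{ on }\Omega_0:=\{x\mid H_u(x)=0,\ a(x)<b(x)\}.\tag{2.5}$$

### 2.2 An inequality for the Newtonian energy

In this subsection $n\ge3$. Let $\Gamma$ be the fundamental solution of $-\Delta$, and let $\mathcal P$ be the set of measurable $\rho:\mathbb R^n\to[0,1]$ with $\int|x|^2\rho<\infty$. Define

$$D(\rho):=\iint\Gamma(x-x')\rho(x)\rho(x')\,\mathrm dx\,\mathrm dx',\qquad M(\rho):=\int xx^\top\rho(x)\,\mathrm dx.$$

Since $D(\rho)$ is the supremum of $2\int\rho\psi-\int|\nabla\psi|^2$ over $\psi\in C_c^\infty(\mathbb R^n)$, and $\varphi_y\geq0$, we have

$$\|\rho\|_*^2\le D(\rho)\quad\text{if }\rho\text{ vanishes outside }\Omega.\tag{2.6}$$

For a positive definite matrix $X$, let

$$E_X:=\{x\mid X^{-1}x\cdot x<1\},\qquad j_X(s):=\det(I+sX^{-1})^{-1/2},\qquad\Phi(X):=\int_0^\infty j_X(s)\,\mathrm ds.$$

The function $\Phi$ is homogeneous of degree one. We have $M(\mathbf 1_{E_X})=|E_X|X/(n+2)$. Hence each positive definite $M$ is the moment matrix of exactly one centered ellipsoid $E[M]$, and $|E[M]|=c_n(\det M)^{1/(n+2)}$ for a constant $c_n$. We recall the classical formula (see e.g. [9])

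$$(\Gamma*\mathbf 1_{E_X})(x)=\frac14\int_0^\infty\big(1-(X+sI)^{-1}x\cdot x\big)_+\,j_X(s)\,\mathrm ds,\qquad x\in\mathbb R^n.\tag{2.7}$$

Integrate it over $E_X$, and use $\operatorname{tr}(X(X+sI)^{-1})\,j_X=nj_X+2sj_X'$. An integration by parts gives $D(\mathbf 1_{E_X})=|E_X|\Phi(X)/(n+2)$, that is,

$$D(\mathbf 1_{E[M]})=\Phi(M).\tag{2.8}$$

**Theorem 2.3.** *Let $n\ge3$ and $\rho\in\mathcal P\setminus\{0\}$, and let $E:=E[M(\rho)]$. Then*

$$D(\rho)\le D(\mathbf 1_E)=\Phi(M(\rho)).\tag{2.9}$$

*The function $\Phi$ is concave, and $\Phi(M)\le\frac{2}{n(n-2)}\operatorname{tr}M$. Moreover $\int\rho\le|E|$, with equality only if $\rho=\mathbf 1_E$.*

The statement about the mass is classical. When $M(\rho)$ is a multiple of the identity, (2.9) follows from the Riesz rearrangement inequality [14]. For general moments we slice by planes, using a formula of Blaschke–Petkantschin type [18].

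*Proof.* a) Let $\mathrm dP$ be the invariant probability measure on the two-dimensional subspaces $P$ of $\mathbb R^n$. Polar coordinates show that, for measurable $F\ge0$,

$$\int\Gamma F=\frac1{2\pi(n-2)}\int\Big(\int_PF\Big)\mathrm dP.$$

Take $F(\xi)=\int\rho(x)\rho(x+\xi)\,\mathrm dx$ and set $R_P(w):=\int_P\rho(w+\xi)\,\mathrm d\xi$. We obtain

$$D(\rho)=\frac1{2\pi(n-2)}\int\int_{P^\perp}R_P(w)^2\,\mathrm dw\,\mathrm dP.\tag{2.10}$$

b) Let $q$ be a positive definite quadratic form on $\mathbb R^n$. Let $\pi_P$ be the $q$-orthogonal projection onto $P$, and let $d_P^2$ be the determinant of $q|_P$ in a Euclidean orthonormal basis. For $w\in P^\perp$ and $\xi\in P$,

$$q(\pi_P(w+\xi))=q(\xi+\pi_Pw)=q(w+\xi)-q(w-\pi_Pw).\tag{2.11}$$

Among densities on $P$ with values in $[0,1]$ and mass $R$, the integral of $q(\xi+\pi_Pw)$ is smallest for the indicator function of a sublevel set. This is the bathtub principle [14], and the minimum equals $d_PR^2/(2\pi)$. Therefore

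$$R_P(w)^2\le\frac{2\pi}{d_P}\int_Pq(\pi_P(w+\xi))\,\rho(w+\xi)\,\mathrm d\xi.$$

By (2.11), equality holds for all $P$ and $w$ when $\rho=\mathbf 1_{\{q<1\}}$. Inserting this in (2.10) gives

$$D(\rho)\le L_q(M(\rho)):=\frac1{n-2}\int\frac1{d_P}\int q(\pi_Px)\rho(x)\,\mathrm dx\,\mathrm dP,$$

with equality for $\rho=\mathbf 1_{\{q<1\}}$. The right-hand side is indeed a linear function of $M(\rho)$, because $q\circ\pi_P$ is a quadratic form.

c) Choose $q$ such that $E=\{q<1\}$. Then $D(\rho)\le L_q(M(\rho))=L_q(M(\mathbf 1_E))=D(\mathbf 1_E)$, which is (2.9). Step b) and (2.8) also show that $\Phi=\min_qL_q$, so $\Phi$ is concave. The choice $q(x)=|x|^2$ gives the bound by the trace. Finally, $\int q\rho=\int_Eq$ implies $|E|-\int\rho=\int|1-q|\,|\mathbf 1_E-\rho|$. □

For a positive semidefinite $G$, the number in (1.1) is $\Lambda(G)=\inf_{X\succ0}\operatorname{tr}(GX)/(2\Phi(X))$. Recall that we set $\Lambda:=0$ when $n=2$.

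**Corollary 2.4.** *Let $n\ge3$. Then*

$$\tfrac12\int(Gx\cdot x)\rho\,\mathrm dx\ge\Lambda(G)D(\rho)\quad\text{for all }\rho\in\mathcal P,\tag{2.12}$$

*and $\Lambda(G)$ is the best constant even among indicator functions of centered ellipsoids. Moreover $\Lambda(I)=n(n-2)/4$, and $\Lambda(G)>0$ if and only if $\operatorname{rank}G\ge3$.*

*Proof.* The first assertion follows from (2.8) and (2.9). The value of $\Lambda(I)$ follows from the trace bound and $\Phi(I)=2/(n-2)$. Let $\lambda_3$ be the third smallest eigenvalue of $X$. Then $\Phi(X)\le\int_0^\infty(1+s/\lambda_3)^{-3/2}\mathrm ds=2\lambda_3$. If $\operatorname{rank}G\ge3$, the min-max principle gives $\operatorname{tr}(GX)\ge c_G\lambda_3$ with $c_G>0$, so $\Lambda(G)>0$. If $\operatorname{rank}G\le2$, let $X$ be the identity on a plane containing the range of $G$, and $T$ times the identity on its orthogonal complement. As $T\uparrow\infty$, $\operatorname{tr}(GX)$ is constant and $\Phi(X)\uparrow\int_0^\infty(1+s)^{-1}\mathrm ds=\infty$. □

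## 3 Expansions for the state and the cost functions

### 3.1 Expansions in the energy norm

For $u\in\mathcal K$, set $z[u]:=-S\,\delta\varphi(\cdot,u)$ and $N(u):=\|\delta\varphi(\cdot,u)\|_*+\|\delta H_y(\cdot,u)\|_*$.

**Lemma 3.1.** *On $\mathcal K$ we have $\|\delta y\|_V=O(N(u))$ and $J(u)-J(\bar u)=W(u)+O(\|\delta y\|_\infty)$. As $\|\delta u\|_1\to0$, we have $\|\delta y-z[u]\|_V=o(N(u))$ and*

$$J(u)-J(\bar u)=W(u)+\int_\Omega\Big[\delta H_y(x,u)z[u]+\tfrac12H_{yy}(x)z[u]^2\Big]\mathrm dx+o(N(u)^2).\tag{3.1}$$

*Proof.* Testing the difference of the state equations with $\delta y$, and using $\varphi_y\ge0$, gives the first estimate. Testing it with $\bar p$ gives

$$J(u)-J(\bar u)=\int_\Omega\big[H(x,y_u,\bar p,u)-H(x)-H_y(x)\delta y\big]\mathrm dx,$$

and the second estimate follows. With $r:=|\delta y|+|\delta u|$, Taylor expansions in $y$ yield

$$\mathcal A\,\delta y+\delta\varphi(x,u)=O(r|\delta y|),$$

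$$J(u)-J(\bar u)=W(u)+\int_\Omega\big[\delta H_y(x,u)\delta y+\tfrac12H_{yy}(x)\delta y^2+O(r\,\delta y^2)\big]\mathrm dx.$$

Fix $s\in(n/2,\infty)$. The Hölder and Sobolev inequalities give $\int r|w_1w_2|\le C\|r\|_s\|w_1\|_V\|w_2\|_V$ for $w_1,w_2\in V$, and $\|r\|_s\to0$ by (2.1). Hence $\|\delta y-z[u]\|_V=o(N(u))$. Replacing $\delta y$ by $z[u]$ in the last display gives (3.1). □

The next lemma is proved in the appendix. We use the class $\mathcal P$ also for $n=2$.

**Lemma 3.2.** *Let $x_0\in\Omega$ and $r_k\downarrow0$. Let $\rho_k\in\mathcal P$ have bounded second moments and converge weakly\* in $L^\infty(\mathbb R^n)$ to $\rho$. Assume that $F_k:=\rho_k((\cdot-x_0)/r_k)$ vanishes outside $\Omega$. Then $\int\rho_k\to\int\rho$. If $n\ge3$, then $D(\rho_k)\to D(\rho)$ and $r_k^{-n-2}\|F_k\|_*^2\to D(\rho)$. If $n=2$ and $\rho\ne0$, then $r_k^{-4}\|F_k\|_*^2\to\infty$.*

**Proposition 3.3.** *Let $\bar u,\hat u\in\mathcal K$ be continuous at $x_0\in\Omega$, and let $F\subset\mathbb R^n$ be bounded and measurable with $|F|>0$. Let $u_r$ equal $\hat u$ on $F_r:=x_0+rF$ and $\bar u$ elsewhere, and set $N_r:=\|\mathbf 1_{F_r}\|_*$. Then, as $r\downarrow0$,*

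$$J(u_r)-J(\bar u)=\int_{F_r}g\,\mathrm dx-(\kappa(x_0)+o(1))N_r^2,\qquad\|y_{u_r}-\bar y\|_V^2=(f(x_0)^2+o(1))N_r^2.\tag{3.2}$$

*Proof.* Set $\mu_r:=\mathbf 1_{F_r}/N_r$. By (2.2), we have in $V^*$

$$\delta\varphi(\cdot,u_r)/N_r=f(x_0)\mu_r+o(1),\qquad\delta H_y(\cdot,u_r)/N_r=h(x_0)\mu_r+o(1).$$

By lemma 3.2, $|F_r|/N_r\to0$, so $\mu_r\rightharpoonup0$ in $V^*$ and $S\mu_r\to0$ in $L^2(\Omega)$. Since $\langle\mu_r,S\mu_r\rangle=1$, lemma 3.1 gives the result. □

### 3.2 A decomposition result

In this subsection **(H2)** holds. The critical cone of [1] and the cone of measures on the tie set are

$$\mathcal C:=\{v\in L^2(\Omega)\mid v(x)\in T_x,\ H_u(x)v(x)=0\text{ a.e.}\},\qquad\mathcal M_Z:=\{\mu\in V^*\mid\mu\ge0,\ \operatorname{supp}\mu\subseteq Z\}.$$

Elements of $\mathcal M_Z$ do not charge sets of zero $H^1$-capacity. For $(v,\mu)\in\mathcal C\times\mathcal M_Z$, let $\zeta:=-S(\varphi_u(x)v+f\mu)$ and

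$$Q(v,\mu):=\int_\Omega\big[H_{uu}(x)v^2+2H_{yu}(x)v\zeta+H_{yy}(x)\zeta^2\big]\mathrm dx+2\langle h\mu,\zeta\rangle.\tag{3.3}$$

Thus $Q(\cdot,0)$ is the usual second variation. For $u\in\mathcal K$, define the *switching set* and the *residual* by

$$B[u]:=\{x\in\Omega\mid\delta H(x,u)<c|\delta u|^2\}\subseteq\omega,\qquad e[u]:=\begin{cases}u-\hat u&\text{on }B[u],\\u-\bar u&\text{elsewhere,}\end{cases}$$

and set $\sigma(u)^2:=W(u)+\|\mathbf 1_{B[u]}\|_*^2$. By **(H2)**,

$$W(u)\ge\int_{B[u]}g\,\mathrm dx+c\|e[u]\|_2^2,\quad\delta\varphi(\cdot,u)=f\mathbf 1_{B[u]}+O(|e[u]|),\quad\delta H_y(\cdot,u)=h\mathbf 1_{B[u]}+O(|e[u]|).\tag{3.4}$$

In particular $N(u)=O(\sigma(u))$. The next two lemmas are proved in the appendix.

**Lemma 3.4.** *Let $0\le\mu_k\rightharpoonup\mu$ in $V^*$, and set $\nu_k:=\mu_k-\mu$. Along a subsequence, there is a finite measure $\theta\ge0$ on $\overline\Omega$ such that, for all $\chi_1,\chi_2\in C(\overline\Omega)$,*

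$$\chi_1\nu_k\rightharpoonup0\ \text{ in }V^*,\qquad\langle\chi_1\nu_k,S(\chi_2\nu_k)\rangle\to\int\chi_1\chi_2\,\mathrm d\theta.$$

**Lemma 3.5.** *Let $x_0\in Z$ and $0<\lambda<\Lambda(D^2g(x_0))$. Then $x_0$ has an open neighborhood $U\subseteq\omega$ such that $\mu(U)=0$ for all $\mu\in\mathcal M_Z$, and $\int g\rho\ge\lambda\|\rho\|_*^2$ whenever $0\le\rho\le\mathbf 1_U$.*

**Theorem 3.6.** *Suppose that **(H1)**-**(H2)** hold. Let $u_k\in\mathcal K$ and $0<\sigma_k\to0$ satisfy $\sigma(u_k)=O(\sigma_k)$. Set $B_k:=B[u_k]$ and $\mu_k:=\mathbf 1_{B_k}/\sigma_k$. Along a subsequence, there are $(v,\mu)\in\mathcal C\times\mathcal M_Z$, finite measures $\theta,\gamma\ge0$ on $\overline\Omega$ and a number $d\ge0$ with the following properties.*

(i) *$\sigma_k^{-2}g\mathbf 1_{B_k}$ converges weakly\* to $\gamma$, and*

$$\|\mu_k\|_*^2\to\|\mu\|_*^2+\theta(\overline\Omega),\qquad\frac{W(u_k)}{\sigma_k^2}\to\tfrac12\int_\Omega H_{uu}(x)v^2\,\mathrm dx+\gamma(\overline\Omega)+d.$$

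(ii) *The cost satisfies*

$$\frac{J(u_k)-J(\bar u)}{\sigma_k^2}\to\tfrac12Q(v,\mu)+\gamma(\overline\Omega)-\int\kappa\,\mathrm d\theta+d.\tag{3.5}$$

(iii) *$\theta$ is carried by $Z$. If $x_0\in Z$ and $\lambda<\Lambda(D^2g(x_0))$, then $\gamma\ge\lambda\theta$ on a neighborhood of $x_0$.*

*Proof.* a) Since $\mathbf 1_{B_k}\to0$ in $V^*$, we have $|B_k|\to0$, and so $\|u_k-\bar u\|_1\to0$ by (3.4). Define

$$A_k:=\{x\in\Omega\setminus B_k\mid|u_k-\bar u|\le\sqrt{\sigma_k}\},\qquad v_k:=\mathbf 1_{A_k}(u_k-\bar u)/\sigma_k.$$

Chebyshev's inequality gives $|\Omega\setminus A_k|\to0$. Passing to a subsequence, we may assume that $v_k\rightharpoonup v$ in $L^2(\Omega)$, that $\mu_k\rightharpoonup\mu$ in $V^*$ with $\theta$ as in lemma 3.4, that $\sigma_k^{-2}g\mathbf 1_{B_k}$ converges weakly\* to some $\gamma$, and that $W(u_k)/\sigma_k^2$ converges. Lemma 3.4 gives the limit of $\|\mu_k\|_*^2$.

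b) On $A_k$,

$$\delta H(x,u_k)=\sigma_kH_u(x)v_k+\tfrac12\sigma_k^2\big(H_{uu}(x)+O(\sqrt{\sigma_k})\big)v_k^2.$$

Hence $0\le\int H_uv_k=O(\sigma_k)$. Since $v(x)\in T_x$ a.e., (2.5) shows that $v\in\mathcal C$. In particular $v=0$ a.e. outside $\Omega_0$. Now $W(u_k)\ge\int_{B_k}g+\int_{A_k\cap\Omega_0}\delta H(x,u_k)$, and $H_{uu}>0$ on $\Omega_0$. Weak lower semicontinuity gives the last limit in (i), with some $d\ge0$.

c) Let $\chi\in C(\overline\Omega)$ vanish near $Z$. Since $g$ is bounded away from zero on $\overline\omega\cap\operatorname{supp}\chi$, we have $|B_k\cap\operatorname{supp}\chi|=O(\sigma_k^2)$. There is $s\in(1,2)$ with $L^s(\Omega)\subset V^*$, so $\|\chi\mu_k\|_*=O(\sigma_k^{2/s-1})\to0$. Thus $\mu$ and $\theta$ are carried by $Z$.

The last assertion of (iii) is trivial if $\lambda\le0$. Otherwise, take $U$ as in lemma 3.5 and $\chi\in C_c(U)$ with $0\le\chi\le1$. Then $\chi\mu=0$. Applying that lemma to $\chi\mathbf 1_{B_k}$ and passing to the limit gives $\int\chi\,\mathrm d\gamma\ge\lambda\int\chi^2\,\mathrm d\theta$. Letting $\chi$ increase to the indicator function of an arbitrary open subset of $U$, we obtain $\gamma\ge\lambda\theta$ on $U$.

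d) By (3.4), $\delta\varphi(\cdot,u_k)/\sigma_k-f\mu_k$ is bounded in $L^2(\Omega)$. On $A_k$ it equals $(\varphi_u(x)+O(\sqrt{\sigma_k}))v_k$. Therefore it converges to $\varphi_uv$ weakly in $L^2(\Omega)$, and strongly in $V^*$. The same argument applies to $\delta H_y$. Hence, in $V^*$ and $V$ respectively,

$$\frac{\delta H_y(\cdot,u_k)}{\sigma_k}=H_{yu}v+h\mu+h\nu_k+o(1),\qquad\frac{z[u_k]}{\sigma_k}=\zeta-S(f\nu_k)+o(1).$$

By lemma 3.4, the duality product of these two quantities tends to $\langle H_{yu}v+h\mu,\zeta\rangle-\int\kappa\,\mathrm d\theta$, and $z[u_k]/\sigma_k\to\zeta$ in $L^2(\Omega)$. Now (3.5) follows from (3.1) and (i). □

## 4 Optimality conditions

### 4.1 A pointwise necessary condition at ties

Our first condition does not require **(H2)**.

**Theorem 4.1.** *Suppose that **(H1)** holds and that $\bar u$ is an $L^1$-weak local solution of $(\mathcal{CP})$. Let $\bar u$ and $\hat u\in\mathcal K$ be continuous at $x_0\in\Omega$. Assume that, for a positive semidefinite matrix $G$,*

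$$g(x)\le\tfrac12G(x-x_0)\cdot(x-x_0)+o(|x-x_0|^2).$$

*Then $\kappa(x_0)\le\Lambda(G)$. If (2.3) holds in the $L^1$-weak sense, then $\kappa(x_0)+\alpha f(x_0)^2\le\Lambda(G)$.*

*Proof.* Apply proposition 3.3 to a centered ellipsoid $E$. Inequality (2.3), with $\alpha\ge0$, gives

$$\kappa(x_0)+\alpha f(x_0)^2\le\limsup_{r\downarrow0}\frac{r^{n+2}}{N_r^2}\Big(\tfrac12\int_EGx\cdot x\,\mathrm dx+o(1)\Big).$$

By lemma 3.2, the right-hand side is $0$ if $n=2$, and $\frac12\int_EGx\cdot x\,\mathrm dx/D(\mathbf 1_E)$ if $n\ge3$. We conclude by corollary 2.4. □

### 4.2 Second order necessary conditions

Every measure in $\mathcal M_Z$ can be realized by switchings whose cost in the Hamiltonian is negligible. The proof, in the appendix, uses the idea of partial balayage [13].

**Lemma 4.2.** *Under **(H2)**, for every $\mu\in\mathcal M_Z$ there are measurable sets $B_t\subseteq\omega$ such that $\mathbf 1_{B_t}/t\to\mu$ in $V^*$ and $\int_{B_t}g=o(t^2)$ as $t\downarrow0$.*

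**Proposition 4.3.** *Suppose that **(H1)**-**(H2)** hold, and that (2.3) holds in the $L^1$-weak sense with $\alpha\ge0$. Then $Q(v,\mu)\ge2\alpha\|\zeta\|_V^2$ for all $(v,\mu)\in\mathcal C\times\mathcal M_Z$.*

*Proof.* The function $v$ is the $L^2$-limit, as $j\to\infty$, of its restrictions to the sets $\{x\mid\bar u+v/j\in\mathcal K(x)\}$. So we may assume that $v$ is bounded and that $\bar u+tv\in\mathcal K$ for small $t>0$. Take $B_t$ as in lemma 4.2, and note that $|B_t|\to0$. Let $u_t$ equal $\hat u$ on $B_t$ and $\bar u+tv$ elsewhere. Then $W(u_t)/t^2\to\frac12\int H_{uu}v^2$.

By (2.2) and uniform approximation of $f$ and $h$ by smooth functions, $f\mathbf 1_{B_t}/t\to f\mu$ and $h\mathbf 1_{B_t}/t\to h\mu$ in $V^*$. Hence $\delta\varphi(\cdot,u_t)/t\to\varphi_uv+f\mu$ and $\delta H_y(\cdot,u_t)/t\to H_{yu}v+h\mu$ in $V^*$. Lemma 3.1 gives $(y_{u_t}-\bar y)/t\to\zeta$ in $V$ and $(J(u_t)-J(\bar u))/t^2\to\frac12Q(v,\mu)$. □

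### 4.3 Characterization of local quadratic growth in the energy norm

**Theorem 4.4.** *Suppose that **(H1)**-**(H2)** hold. The following assertions are equivalent.*

(i) *$J$ has quadratic growth in the energy norm at $\bar u$ in the strong sense.*

(ii) *$J$ has quadratic growth in the energy norm at $\bar u$ in the $L^1$-weak sense.*

(iii) *The two following conditions hold:*

$$\kappa(x)<\Lambda(D^2g(x))\quad\text{for all }x\in Z,\tag{4.1}$$

$$Q(v,\mu)>0\quad\text{for all }(v,\mu)\in(\mathcal C\times\mathcal M_Z)\setminus\{(0,0)\}.\tag{4.2}$$

(iv) *There are $\alpha,\varepsilon>0$ such that $J(u)\ge J(\bar u)+\alpha\sigma(u)^2$ for all $u\in\mathcal K$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

*Proof.* a) Assertion (iv) implies (i), because $\|\delta y\|_V=O(\sigma(u))$. Assertion (i) implies (ii) by (2.1).

b) Assume (ii). On $Z$ we have $g=0$, $\nabla g=0$ and $f\ne0$, so theorem 4.1 gives (4.1). By proposition 4.3, $Q(v,\mu)>0$ whenever $\zeta\ne0$. If $\zeta=0$, then $Q(v,\mu)=\int H_{uu}v^2\ge2c\|v\|_2^2$ by (2.5). If moreover $v=0$, then $f\mu=0$, and hence $\mu=0$. This proves (4.2).

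c) Assume that (iii) holds and (iv) fails. Then there are $u_k\in\mathcal K$ such that, with $\sigma_k:=\sigma(u_k)$,

$$\|y_{u_k}-\bar y\|_\infty\to0,\qquad J(u_k)-J(\bar u)<\sigma_k^2/k.\tag{4.3}$$

In particular $u_k\neq\bar u$, so $\sigma_k>0$. We claim that $\sigma_k\to0$. The sequence $\sigma_k$ is bounded, so lemma 3.1 gives $W(u_k)\to0$. With $B_k:=B[u_k]$, it follows that $e[u_k]\to0$ in $L^2(\Omega)$ and $\int_{B_k}g\to0$. The state equation and (4.3) show that the bounded sequence $\delta\varphi(\cdot,u_k)$ tends to zero in distributions, hence weakly in $L^2(\Omega)$. Testing with $f$ and using (3.4) gives $\int_{B_k}f^2\to0$. Since $g+f^2$ is positive on $\overline\omega$, we get $|B_k|\to0$, which proves the claim.

d) Apply theorem 3.6. By (4.1) and theorem 3.6(iii), each point of $Z$ has a neighborhood on which $\gamma\ge\lambda\theta$ and $\kappa\le\lambda-\eta$, for some $\lambda\in\mathbb R$ and $\eta>0$. Since $Z$ is compact and carries $\theta$, there is $\eta>0$ such that

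$$\gamma(\overline\Omega)-\int\kappa\,\mathrm d\theta\ge\eta\,\theta(\overline\Omega).$$

By (4.3), the limit in (3.5) is nonpositive. Together with (4.2), this gives $(v,\mu)=0$, $\theta=0$ and $d=0$, and then $\gamma=0$. Theorem 3.6(i) now yields $\sigma(u_k)^2/\sigma_k^2\to0$, a contradiction. □

For $\omega=\emptyset$ we have $\sigma(u)^2\ge c\|\delta u\|_2^2$, and we recover the sufficiency part of [1, theorem 4.23]. When equality holds in (1.1), theorem 4.4 excludes quadratic growth, but it does not decide whether $\bar u$ is a local solution.

**Corollary 4.5.** *Suppose that **(H1)**-**(H2)** hold and that $\kappa\ge0$ on $Z$. Then $J$ has quadratic growth in the energy norm at $\bar u$ in the strong sense if and only if (4.1) holds and $Q(v,0)>0$ on $\mathcal C\setminus\{0\}$. If $\varphi_y$ and $\ell_y$ do not depend on $u$, then (4.1) means that $D^2g$ has rank at least three at every tie.*

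*Proof.* Under (4.1) we have $\Lambda(D^2g)>0$ on $Z$, so $\mathcal M_Z=\{0\}$ by lemma 3.5. In the last case $\kappa=0$, and corollary 2.4 applies. □

**Example 4.6.** Let $g_0\in C^2(\overline\Omega)$ be nonnegative on $\overline\Omega$ and positive on $\partial\Omega$, and let $\kappa_0,\beta\in\mathbb R$. Take $a=0$, $b=1$ and

$$\varphi=-u,\qquad\ell=g_0(x)u+u(1-u)-\kappa_0yu-\tfrac12\beta y^2.$$

For $\bar u=0$ we find $\bar y=\bar p=0$, $\delta H(x,v)=g_0v+v(1-v)$ and $\mathcal C=\{0\}$. Thus Pontryagin's principle and the usual second order conditions hold for all $\kappa_0$ and $\beta$. Moreover $J(u)\ge(1-C\|u\|_\infty)\|u\|_1$, so $\bar u$ is always a strict minimum in an $L^\infty$-neighborhood. Assumption **(H2)** holds with $\hat u=1$, $g=g_0$, $\kappa=\kappa_0$ and $\omega=\{g_0<\eta\}$ for small $\eta>0$. We have

$$Q(0,\mu)=-2\kappa_0\|\mu\|_*^2-\beta\|S\mu\|_2^2.$$

If $0\in\Omega$ and $g_0=|x|^2$, the strict Pontryagin inequality fails only at the origin. Then $\bar u$ is a strong minimum if $\kappa_0<n(n-2)/2$, and it is not one if $\kappa_0>n(n-2)/2$.

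If instead $\kappa_0<0$ and $g_0$ is arbitrary, (4.1) always holds. Then $\bar u$ is a strong minimum for every $\beta$ if and only if $\mathcal M_Z=\{0\}$, that is, if and only if $Z$ has zero capacity. So neither of the conditions (4.1) and (4.2) implies the other.

### 4.4 Nucleation of the second well

We now assume **(H2)** and

**(H3)** $n\ge3$, $Z=\{x_0\}$, the matrix $G:=D^2g(x_0)$ is positive definite, and $Q(v,0)>0$ on $\mathcal C\setminus\{0\}$.

Set $\kappa_0:=\kappa(x_0)$. Let $m\in C(\overline\Omega\times\mathbb R)$ satisfy $|m(x,v)|\le C|v-\bar u(x)|^2$ for $v\in\mathcal K(x)$, and $m(x_0,\hat u(x_0))=1$. An example is a suitable multiple of $|v-\bar u(x)|^2$. Consider

$$J_t(u):=J(u)-t\int_\Omega m(x,u(x))\,\mathrm dx,\qquad\operatorname{val}_\varepsilon(t):=\inf\{J_t(u)\mid u\in\mathcal K,\ \|y_u-\bar y\|_\infty\le\varepsilon\}.$$

For $t>0$ the tie is broken in favour of $\hat u$. The limit problem will be the minimization on $\mathcal P$ of

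$$\mathcal F(\rho):=\int\big(\tfrac12Gx\cdot x-1\big)\rho\,\mathrm dx-\kappa_0D(\rho).$$

**Proposition 4.7.** *Let $n\ge 3$, let $G$ be positive definite and let $\kappa_0<\Lambda(G)$. Then $\mathcal F$ has a unique minimizer $\rho_*$ on $\mathcal P$, and $\mathcal F(\rho_*)<0$. We have $\rho_*=\tau\mathbf 1_{E_*}$, where $E_*$ is a centered ellipsoid whose axes are eigenvectors of $G$, and*

$$\tau=1\ \text{ if }\kappa_0\ge-\tfrac12\operatorname{tr}G,\qquad\tau=\frac{\operatorname{tr}G}{2|\kappa_0|}\ \text{ otherwise.}$$

The proof is in the appendix. For $\kappa_0>0$ the functional is concave in $\rho$, and theorem 2.3 turns its minimization into a strictly convex problem for the moments. For $\kappa_0<0$ we follow the approach used in [4, 8] for related repulsive energies with prescribed mass.

**Theorem 4.8.** *Suppose that **(H1)**-**(H3)** hold and that $\kappa_0<\Lambda(G)$. Then, for every small enough $\varepsilon>0$,*

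$$\operatorname{val}_\varepsilon(t)=J(\bar u)+t^{1+n/2}\big(\mathcal F(\rho_*)+o(1)\big)\quad\text{as }t\downarrow0.\tag{4.4}$$

*Let $u_t\in\mathcal K$ satisfy $\|y_{u_t}-\bar y\|_\infty\le\varepsilon$ and $J_t(u_t)\le\operatorname{val}_\varepsilon(t)+o(t^{1+n/2})$. Then $\|e[u_t]\|_2^2=O(t^{1+n/2})$, and the functions*

$$\rho_t(x):=\mathbf 1_{B[u_t]}(x_0+\sqrt t\,x)$$

*converge weakly\* in $L^\infty(\mathbb R^n)$ to $\tau\mathbf 1_{E_*}$, with $\int\rho_t\to\tau|E_*|$. If $\tau=1$, they converge in $L^1(\mathbb R^n)$.*

*Proof.* a) Let $F$ be a bounded measurable set with $|F|>0$. Proposition 3.3 with $r=\sqrt t$, lemma 3.2 and the continuity of $m$ give

$$\limsup_{t\downarrow0}t^{-1-n/2}\big(\operatorname{val}_\varepsilon(t)-J(\bar u)\big)\le\mathcal F(\mathbf 1_F).$$

There are sets $F_j\subseteq E_*$ whose indicator functions converge weakly\* to $\rho_*$, and $\mathcal F(\mathbf 1_{F_j})\to\mathcal F(\rho_*)$ by lemma 3.2. This proves the upper bound in (4.4).

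b) A point has zero capacity, so $\mathcal M_Z=\{0\}$ and theorem 4.4(iv) holds. Let $\varepsilon$ be at most the radius given there. Since $g\ge c'|x-x_0|^2$ on $\overline\omega$ for some $c'>0$, we have

$$|B[u]|^{1+2/n}\le C\int_{B[u]}|x-x_0|^2\,\mathrm dx\le C'\sigma(u)^2.\tag{4.5}$$

On $\overline\omega\times\mathbb R$, the function $g(x)+c|v-\hat u(x)|^2$ vanishes only at $(x_0,\hat u(x_0))$. By **(H2)**(i) and the assumptions on $m$, for each $\eta>0$ there is therefore $C_\eta$ such that

$$\Big|\int_\Omega m(x,u)\,\mathrm dx-|B[u]|\Big|\le\eta|B[u]|+C_\eta W(u)\quad\text{for all }u\in\mathcal K.\tag{4.6}$$

For small $t$, theorem 4.4(iv), (4.5) and (4.6) give

$$\tfrac12\alpha\,\sigma(u_t)^2-Ct\,\sigma(u_t)^{2n/(n+2)}\le J_t(u_t)-J(\bar u)\le o(t^{1+n/2}).$$

Hence $\sigma(u_t)^2=O(t^{1+n/2})$. This gives the estimate on $e[u_t]$. By (4.5), it also shows that the $\rho_t$ have bounded second moments.

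c) Let $t_k\downarrow0$. Along a subsequence, $\rho_{t_k}$ converges weakly\* to some $\rho\in\mathcal P$, and theorem 3.6 applies with $\sigma_k^2=t_k^{1+n/2}$. Here $\mu=0$ and $\theta$ is carried by $\{x_0\}$. Lemma 3.2 gives $\theta(\overline\Omega)=D(\rho)$. Since $g\ge0$ and $g(x_0+rx)/r^2\to\frac12Gx\cdot x$ locally uniformly, we have $\gamma(\overline\Omega)\ge\frac12\int(Gx\cdot x)\rho$. By (4.6) and lemma 3.2, $\sigma_k^{-2}t_k\int m(x,u_{t_k})\to\int\rho$. Thus (3.5) yields

$$\lim_k\sigma_k^{-2}\big(J_{t_k}(u_{t_k})-J(\bar u)\big)\ge\mathcal F(\rho)\ge\mathcal F(\rho_*).$$

Families $u_t$ as in the statement always exist, so this proves (4.4). Comparison with a) shows that $\rho=\rho_*$, so the whole family converges. If $\tau=1$, then

$$\int|\rho_t-\mathbf 1_{E_*}|=\int\rho_t+|E_*|-2\int_{E_*}\rho_t\to0.\qquad\square$$

**Remark 4.9.** (i) Under the assumptions of theorem 4.8, theorem 4.4(iv) and (4.5) give $J(u)\ge J(\bar u)+\alpha'\|u-\bar u\|_2^{2+4/n}$ in the strong sense, for some $\alpha'>0$. By (3.2), the exponent cannot be lowered.

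(ii) If $\kappa_0>\Lambda(G)$, theorem 4.1 shows that for each $\varepsilon>0$ there is $c_\varepsilon>0$ with $\operatorname{val}_\varepsilon(t)\le J(\bar u)-c_\varepsilon$ for all small $|t|$. When $m$ is a multiple of $|v-\bar u(x)|^2$, [1, theorem 4.23] shows that $\bar u$ is a strong minimum of $J_t$ for every $t<0$. Its radius of optimality therefore tends to zero as $t\uparrow0$. If $\kappa_0<\Lambda(G)$, this radius stays bounded away from zero by theorem 4.4.

## 5 Appendix

*Proof of lemma 3.2.* The tails satisfy $\int_{|x|>R}\rho_k\le C/R^2$, which gives the convergence of the masses. Since $\rho_k\le1$, they are also uniformly small in $L^s$ for every $s<\infty$. For $n\ge3$, the norm $D^{1/2}$ is dominated by that of $L^{2n/(n+2)}$ by the Hardy–Littlewood–Sobolev inequality [14], and convolution with $\Gamma$ is compact on $L^2$ of a ball. Thus $D(\rho_k)\to D(\rho)$. By (2.6), $r_k^{-n-2}\|F_k\|_*^2\le D(\rho_k)$.

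Conversely, let $n\ge2$ and $\psi\in C_c^\infty(\mathbb R^n)$. Taking $w=r_k^2\psi((\cdot-x_0)/r_k)$ in $\|F_k\|_*^2\ge2\langle F_k,w\rangle-\|w\|_V^2$ gives

$$\liminf_kr_k^{-n-2}\|F_k\|_*^2\ge2\int\rho\psi-\int|\nabla\psi|^2.$$

For $n\ge3$ the supremum over $\psi$ is $D(\rho)$. For $n=2$ and $\rho\neq0$ it is infinite, since a nonnegative test function can take any given positive value on a given ball with arbitrarily small Dirichlet integral. □

*Proof of lemma 3.4.* By (2.2), $\|\chi\nu_k\|_*\le C\|\chi\|_\infty$, so we may assume that $\chi_1,\chi_2$ are smooth. The weak convergence is then clear. Let $w_k:=S\nu_k$, which tends to zero weakly in $V$ and strongly in $L^2(\Omega)$. Let $\theta$ be a weak\* limit of $|\nabla w_k|^2$. We have

$$\mathcal A(\chi_2w_k)-\chi_2\nu_k=-2\nabla\chi_2\cdot\nabla w_k-w_k\Delta\chi_2.$$

The right-hand side tends to zero weakly in $L^2(\Omega)$, hence strongly in $V^*$. Therefore

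$$\langle\chi_1\nu_k,S(\chi_2\nu_k)\rangle=\langle\mathcal Aw_k,\chi_1\chi_2w_k\rangle+o(1)=\int_\Omega\chi_1\chi_2|\nabla w_k|^2\,\mathrm dx+o(1).\qquad\square$$

*Proof of lemma 3.5.* Let $G:=D^2g(x_0)$. Since $\Lambda(G)>0$, we have $n\ge3$ and $l:=\operatorname{rank}G\ge3$. Choose orthonormal coordinates $x=(x',x'')\in\mathbb R^l\times\mathbb R^{n-l}$ centered at $x_0$, in which $G=\operatorname{diag}(G',0)$ with $G'\succ0$. By the implicit function theorem, near $0$ the equation $\nabla_{x'}g=0$ is equivalent to $x'=\psi(x'')$, where $\psi$ is $C^1$, $\psi(0)=0$ and $D\psi(0)=0$.

Fix $\eta\in(0,1)$ with $(1-\eta)(1+\eta)^{2-n}\Lambda(G)\ge\lambda$. Let $U$ be a small product of balls such that $\psi$ maps the second ball into the first, $|D\psi|\le\eta$, and $D^2_{x'x'}g\succeq(1-\eta)G'$ on $U$. Set $Tx:=(x'-\psi(x''),x'')$. Taylor's formula in $x'$ and $g\ge0$ give

$$g(x)\ge\tfrac12(1-\eta)\,GTx\cdot Tx\quad\text{on }U.$$

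The map $T$ is injective, measure preserving and $(1+\eta)$-Lipschitz on $U$. Hence, for $0\le\rho\le\mathbf 1_U$, the density $\tilde\rho:=\rho\circ T^{-1}$ belongs to $\mathcal P$ and satisfies $D(\tilde\rho)\ge(1+\eta)^{2-n}D(\rho)$. By (2.12) and (2.6),

$$\int g\rho\ge(1-\eta)\Lambda(G)D(\tilde\rho)\ge\lambda\|\rho\|_*^2.$$

Finally, $Z\cap U$ lies in the graph of $\psi$, which has dimension at most $n-3$. This graph has zero $(n-2)$-dimensional Hausdorff measure, hence zero capacity [10, section 4.7]. So $\mu(U)=0$ for all $\mu\in\mathcal M_Z$. □

*Proof of lemma 4.2.* Let $w_t$ be the minimizer on $V$ of the strictly convex functional

$$\tfrac12\|w\|_V^2-\langle\mu,w\rangle+\frac1t\int_\omega w_+\,\mathrm dx.$$

Replacing $w$ by $w_+$ does not increase it, so $w_t\ge0$. The optimality condition reads $\mathcal Aw_t=\mu-\rho_t/t$, where $0\le\rho_t\le\mathbf 1_\omega$ and $\rho_tw_t=w_t$ on $\omega$. Testing with $w_t$ gives

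$$\|w_t\|_V^2+\frac1t\int_\omega w_t\,\mathrm dx=\langle\mu,w_t\rangle.\tag{5.1}$$

Thus $w_t$ is bounded in $V$ and tends to zero in $L^1(\omega)$. Take $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$, equal to $1$ near $Z$, and supported where $g$ is $C^2$. Then $\chi w_t\rightharpoonup0$ in $V$, so $\langle\mu,w_t\rangle=\langle\mu,\chi w_t\rangle\to0$. By (5.1), $w_t\to0$ in $V$ and $\int_\omega w_t=o(t)$. It follows that $\chi\rho_t/t\to\mu$ in $V^*$.

Since $g=0$ on $Z$, testing the optimality condition with $\chi g$ gives

$$\frac1t\int g\chi\rho_t\,\mathrm dx=-\int_\omega w_t\,\mathcal A(\chi g)\,\mathrm dx=o(t).$$

For fixed $t$, the function $\chi\rho_t$ is a weak\* limit in $L^\infty(\omega)$ of indicator functions, and this convergence is strong in $V^*$. So we can choose $B_t\subseteq\omega$ with $\|\mathbf 1_{B_t}-\chi\rho_t\|_*\le t^2$ and $|\int g(\mathbf 1_{B_t}-\chi\rho_t)|\le t^3$. □

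*Proof of proposition 4.7.* a) We may assume that $G$ is diagonal. By (2.12) and $\kappa_0<\Lambda(G)$, there is $c'>0$ such that

$$\mathcal F(\tau\mathbf 1_{E_X})\ge\tau|E_X|\,(c'\operatorname{tr}X-1)\quad\text{for all }X\succ0,\ \tau\in(0,1].$$

Also, $\mathcal F$ is negative on small balls. On a set where $\mathcal F(\tau\mathbf 1_{E_X})\le-\eta<0$, the matrix $X$ is therefore bounded and $\tau|E_X|$ is bounded below. Hence $\mathcal F$ attains a negative minimum over the ellipsoids with $\tau=1$, and also over the pairs $(\tau,X)$ with $X$ diagonal.

b) Let $\kappa_0\ge0$. By theorem 2.3, for $\rho\ne0$ and $M=M(\rho)$,

$$\mathcal F(\rho)\ge\mathcal F(\mathbf 1_{E[M]})=\tfrac12\operatorname{tr}(GM)-c_n(\det M)^{1/(n+2)}-\kappa_0\Phi(M),$$

with equality only if $\rho=\mathbf 1_{E[M]}$. The right-hand side is strictly convex in $M$, because $\Phi$ is concave and $(\det M)^{1/(n+2)}$ is strictly concave. So the minimizer is unique, and it is the indicator function of an ellipsoid. By uniqueness it is invariant under the coordinate reflections.

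c) Let $\kappa_0<0$. Let $\rho_*=\tau\mathbf 1_E$, with $E=E_X$, be minimal among the pairs $(\tau,X)$ with $X$ diagonal. Set

$$\Psi:=\tfrac12Gx\cdot x-1+2|\kappa_0|\,\Gamma*\rho_*.$$

Dropping the positive part in (2.7) gives a polynomial $P(x)=p_0+\sum_ip_ix_i^2$ with $\Psi=P$ on $\overline E$ and $\Psi\ge P$ everywhere. Stationarity with respect to the $i$-th semi-axis reads

$$\int_{|\xi|=1}P(X^{1/2}\xi)\,\xi_i^2\,\mathrm d\xi=0.$$

On the unit sphere, $P(X^{1/2}\xi)$ is a linear combination of the $\xi_i^2$, so it vanishes there. Thus $P=\lambda(X^{-1}x\cdot x-1)$ for some $\lambda\in\mathbb R$. Optimality in $\tau$ gives $\int_E\Psi\le0$, with equality if $\tau<1$. That is, $\lambda\ge0$ and $\lambda(1-\tau)=0$.

It follows that $\Psi\ge0$ outside $E$, that $\Psi\le0$ in $E$, and that $\Psi=0$ in $E$ if $\tau<1$. For every $\rho\in\mathcal P$ different from $\rho_*$ we obtain

$$\mathcal F(\rho)-\mathcal F(\rho_*)=\int\Psi(\rho-\rho_*)\,\mathrm dx+|\kappa_0|D(\rho-\rho_*)>0.$$

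Finally, taking the Laplacian of $\Psi$ in $E$ gives $\operatorname{tr}G-2|\kappa_0|\tau=2\lambda\operatorname{tr}X^{-1}$. Therefore $\tau=\min\{1,\operatorname{tr}G/(2|\kappa_0|)\}$. □
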